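# A short proof of weak convergence for a second order accretive difference inclusion in uniformly convex Opial spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Second order difference inclusion; m-accretive operator; Weak convergence; Uniform convexity; Opial's condition

**Abstract.** We give a short, self-contained proof of a theorem of Djafari Rouhani, Jamshidnezhad and Saeidi on a second order difference inclusion governed by an m-accretive operator with a zero. In a uniformly convex Banach space with Opial's condition, every bounded solution converges weakly to a zero, provided that the errors are summable with suitable weights and the normalized step sizes stay away from zero. One chain of norm inequalities covers both cases of the original theorem, under weaker assumptions on the coefficients. It also yields the accompanying strong convergence theorems, under their additional hypotheses.

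## 1. Introduction

Let $A$ be an accretive, possibly multivalued, operator in a real Banach space $X$, and let $c_i>0$, $\theta_i>0$ and $f_i\in X$. The problem

$$
\begin{cases}
u_{i+1}-(1+\theta_i)u_i+\theta_i u_{i-1}\in c_iAu_i+f_i, & i\ge 1,\\
u_0=x,\qquad \sup_{i\ge0}\|u_i\|<\infty,
\end{cases}
\tag{1.1}
$$

arises when one discretizes the search for bounded solutions of $p(t)u''+r(t)u'\in Au+f(t)$ on the half-line.

For $\theta_i\equiv1$ and $f_i\equiv0$, convergence to a zero of $A$ goes back to Morosanu [7] in Hilbert spaces, and to Poffald and Reich [10] in spaces with a strongly monotone duality mapping. Error terms were treated in [11,12], and variable $\theta_i$ in [1,5]. Djafari Rouhani, Jamshidnezhad and Saeidi [3] dispensed with the strong monotonicity of the duality mapping. To describe their result, put

$$
a_k=\frac1{\theta_1\cdots\theta_k},\qquad h_k=\sum_{i=1}^k\frac1{\theta_i\cdots\theta_k},\qquad k\ge1.
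$$

Suppose that $X$ is uniformly convex and satisfies Opial's condition, that $A$ is m-accretive with $A^{-1}0\ne\emptyset$, and that $\sum h_i\|f_i\|<\infty$. Their main theorem [3, Theorems 3.4 and 3.10] says that a solution of (1.1) converges weakly to a zero of $A$ in each of the following cases:

- **(a)** $0<\theta_i<1$ for all $i$, $\sum\theta_1\cdots\theta_i=\infty$ and $\liminf c_i>0$;
- **(b)** $\theta_i\ge1$ for all $i$ and $\liminf a_ic_i>0$.

Most of their work goes into showing that $u_i-u_{i-1}\to0$ in case (a) and $a_{i-1}(u_i-u_{i-1})\to0$ in case (b). These facts come from two weighted summation estimates based on Xu's inequality for the duality mapping [14]. Two auxiliary lemmas on real sequences and Browder's demiclosedness principle are also used.

More recently, Kohlenbach and Saeidi [6] obtained qualitative and quantitative results on second order accretive difference inclusions by proof mining. We have seen only the abstract and opening lines of [6]. Our comparison of proofs is therefore with [3], and we claim no priority for the weakened hypotheses below.

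In this paper we prove the theorem without any of the tools just listed, and without estimating $u_i-u_{i-1}$. We compare $u_i$ with the weighted mean of its two neighbours, which gives the chain of inequalities (3.2). The two ends of the chain show that the distance from $u_i$ to any zero converges. All terms of the chain then have the same limit, and the definition of uniform convexity yields elements of $Au_i$ tending to $0$. No case distinction is needed: the $\theta_i$ are arbitrary positive numbers, and (a) and (b) are replaced by the weaker condition $\liminf c_i/(1+\theta_i)>0$.

The individual ingredients have precedents. Solving (1.1) for $u_i$ in terms of its neighbours is a familiar device in existence theory (compare [12]). The midpoint argument in Lemma 3.2 is the one by which Bruck and Reich [2] showed that resolvents in uniformly convex spaces are strongly nonexpansive. The last step is Opial's [9]. Lemma 3.1 combines the error sums of [3, Lemma 3.3] with a sign argument used for $f_i\equiv0$ in [3, Lemma 4.3]. Our contribution is to show that these suffice.

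The main theorem is proved in Section 3.1. The rest of the paper is not needed for it, and derives the strong convergence theorems and rates of [3] from the same chain.

## 2. Preliminaries

We write $(\cdot,\cdot)$ for the pairing of $X$ with $X^*$, $\rightharpoonup$ for weak convergence, and
$$J(x)=\{j\in X^*:(x,j)=\|x\|^2=\|j\|^2\}$$
for the duality mapping. The space is *smooth* when $J$ is single-valued.

An operator $A\subseteq X\times X$ is *accretive* if, whenever $y\in Ax$ and $y'\in Ax'$, some $j\in J(x-x')$ satisfies $(y-y',j)\ge0$. It is *$\alpha$-strongly accretive*, where $\alpha>0$, if $0$ can be replaced here by $\alpha\|x-x'\|^2$. It is *m-accretive* if it is accretive and $I+A$ is onto. Pairing $x-x'+t(y-y')$ with $j$ shows that an accretive operator satisfies

$$
\|x-x'\|\le\|x-x'+t(y-y')\|,\qquad t\ge0. \tag{2.1}
$$

In the $\alpha$-strongly accretive case, the same computation allows the left side to be multiplied by $1+\alpha t$.

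The space $X$ is *uniformly convex* if $\|x_i-y_i\|\to0$ whenever $\|x_i\|\le1$, $\|y_i\|\le1$ and $\|(x_i+y_i)/2\|\to1$. In such a space, for any $\rho\ge0$,

$$
\|x_i\|\to\rho,\quad \|y_i\|\to\rho,\quad \Big\|\frac{x_i+y_i}2\Big\|\to\rho
\quad\Longrightarrow\quad \|x_i-y_i\|\to0. \tag{2.2}
$$

This is trivial for $\rho=0$, and for $\rho>0$ one divides by $\max\{\|x_i\|,\|y_i\|\}$. Uniformly convex Banach spaces are reflexive, so their bounded sequences have weakly convergent subsequences. This is the only outside fact used in Section 3.1.

Finally, $X$ satisfies *Opial's condition* if $x_i\rightharpoonup z$ and $q\ne z$ imply
$$\limsup\|x_i-z\|<\limsup\|x_i-q\|.$$

## 3. The nonhomogeneous case

As in [3], we take a solution as given. **From now on, $A$ is accretive, $A^{-1}0\ne\emptyset$, $\sum h_i\|f_i\|<\infty$, and $(u_i)$ solves (1.1).**

Put $\lambda_i=c_i/(1+\theta_i)$. The inclusion says that, for some $v_i\in Au_i$,

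$$
u_i+\lambda_iv_i=\frac{u_{i+1}+\theta_iu_{i-1}-f_i}{1+\theta_i}. \tag{3.1}
$$

### 3.1. Weak convergence

Fix $p\in A^{-1}0$ and write $b_i=\|u_i-p\|$. By (2.1), the convex function $t\mapsto\|u_i-p+tv_i\|$ on $[0,\infty)$ is smallest at $0$, so it is nondecreasing. Together with (3.1), this gives

$$
b_i\ \le\ \big\|u_i-p+\tfrac12\lambda_iv_i\big\|\ \le\ \|u_i-p+\lambda_iv_i\|\ \le\ \frac{b_{i+1}+\theta_ib_{i-1}+\|f_i\|}{1+\theta_i}. \tag{3.2}
$$

**Lemma 3.1.** *For every $p\in A^{-1}0$, the sequence $b_i=\|u_i-p\|$ converges.*

**Proof.** For $i\ge1$, set

$$
\varepsilon_i=\sum_{k\ge i}\frac{\|f_k\|}{\theta_i\cdots\theta_k},\qquad d_i=b_i-b_{i-1}-\varepsilon_i .
$$

Exchanging the order of summation gives $\sum\varepsilon_i=\sum h_k\|f_k\|<\infty$. Since $\theta_i\varepsilon_i-\varepsilon_{i+1}=\|f_i\|$, the two ends of (3.2) give

$$
d_{i+1}-\theta_id_i=b_{i+1}-(1+\theta_i)b_i+\theta_ib_{i-1}+\|f_i\|\ \ge\ 0. \tag{3.3}
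$$

So if one $d_i$ is nonnegative, all later ones are too. Hence the partial sums

$$
\sum_{i=1}^nd_i=b_n-b_0-\sum_{i=1}^n\varepsilon_i
$$

are eventually monotone. They are bounded because $(u_n)$ is. Therefore they converge, and so does $(b_n)$. □

**Lemma 3.2.** *If $X$ is uniformly convex, then $\lambda_iv_i\to0$.*

**Proof.** Let $\rho=\lim b_i$. The last term of (3.2) is a convex combination of $b_{i+1}$ and $b_{i-1}$, plus

$$\frac{\|f_i\|}{1+\theta_i}\le\frac{\|f_i\|}{\theta_i}\le\varepsilon_i\to0.$$

So all four terms of (3.2) tend to $\rho$. Apply (2.2) to $x_i=u_i-p$ and $y_i=u_i-p+\lambda_iv_i$. □

The main theorem now follows.

**Theorem 3.3** (cf. [3, Theorems 3.4 and 3.10]). *Let $X$ be uniformly convex and satisfy Opial's condition, and let $A$ be m-accretive with $A^{-1}0\neq\emptyset$. Let $c_i,\theta_i>0$, and suppose that*

$$
\sum_{i=1}^\infty h_i\|f_i\|<\infty,\qquad \liminf_{i\to\infty}\frac{c_i}{1+\theta_i}>0 .
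$$

*Then every solution of (1.1) converges weakly to a zero of $A$.*

**Proof.** By Lemma 3.2, $v_i\to0$. Let $z$ be the weak limit of a subsequence of $(u_i)$. As $I+A$ is onto, we can write $z=q+y$ with $y\in Aq$. By (2.1) with $t=1$,

$$
\|u_i-q\|\le\|u_i-q+v_i-y\|\le\|u_i-z\|+\|v_i\|.
$$

Opial's condition, applied along the subsequence, forces $q=z$. Thus $y=0$ and $z\in A^{-1}0$.

Suppose that $z\ne z'$ are two such weak limits. Both are zeros of $A$, so $\lim\|u_i-z\|$ and $\lim\|u_i-z'\|$ exist by Lemma 3.1. By Opial's condition each of these numbers is smaller than the other, which is impossible. Since $(u_i)$ is bounded and $X$ is reflexive, the whole sequence converges weakly to a zero of $A$. □

**Remark 3.4.** Theorem 3.3 contains both cases of the theorem of [3]. In case (a), $\lambda_i\ge c_i/2$. In case (b), $1+\theta_i\le2\theta_1\cdots\theta_i$, so $\lambda_i\ge a_ic_i/2$. It also covers $c_i\equiv1$ with $\theta_i\equiv\frac12$ or $\theta_i\equiv2$, where neither (a) nor (b) holds.

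The denominator $1+\theta_i$ cannot be omitted. Take $X=\mathbb R$, $A=I$, $c_i=1$, $f_i=0$ and $\theta_i=2^i+\frac32$. Then $u_i=1+2^{-i}$ solves (1.1), and its limit is not a zero of $A$.

### 3.2. Strong convergence

We keep the notation of Lemma 3.1. The remaining results use the condition

$$
\sum_{i=1}^\infty\theta_1\cdots\theta_i=\infty, \tag{3.4}
$$

which is assumed in [3] when $0<\theta_i<1$ and is automatic when $\theta_i\ge1$.

**Lemma 3.5.** *If (3.4) holds, then for every $p\in A^{-1}0$ we have $d_i\le0$ for all $i\ge1$, and*

$$
\sum_{i=1}^\infty h_i(d_{i+1}-\theta_id_i)\le b_0+\sum_{i=1}^\infty h_i\|f_i\|. \tag{3.5}
$$

**Proof.** If $d_n>0$, then (3.3) gives $d_{k+1}\ge\theta_n\cdots\theta_k\,d_n$ for all $k\ge n$. By (3.4), this contradicts the convergence of $\sum d_i$.

Next, $\theta_ih_i=1+h_{i-1}$, where $h_0=0$. Hence

$$
\sum_{i=1}^nh_i(d_{i+1}-\theta_id_i)=h_nd_{n+1}-\sum_{i=1}^nd_i\le b_0+\sum_{i=1}^\infty\varepsilon_i .
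$$

The terms on the left are nonnegative by (3.3), and (3.5) follows. □

Let $X$ be uniformly convex and smooth, and let $A$ be m-accretive. Denote by $P$ the nearest point projection onto the closed convex set $A^{-1}0$. The *convergence condition* [8] requires that $\liminf\|x_i-Px_i\|=0$ whenever $(x_i)$ and $(y_i)$ are bounded, $y_i\in Ax_i$, and $(y_i,J(x_i-Px_i))\to0$.

**Theorem 3.6** (cf. [3, Theorems 3.5 and 3.11]). *Let $X$ be uniformly convex and smooth, and let $A$ be m-accretive and satisfy the convergence condition. If (3.4) holds and $\liminf\lambda_i>0$, then $(u_i)$ converges strongly to a zero of $A$.*

**Proof.** By Lemma 3.2, $v_i\to0$. As $(u_i-Pu_i)$ is bounded, the convergence condition gives $\liminf\|u_i-Pu_i\|=0$. Summing the inequalities $d_i\le0$ for the zero $p=Pu_n$, we get

$$
\sup_{m\ge n}\|u_m-Pu_n\|\le\|u_n-Pu_n\|+\sum_{i>n}\varepsilon_i .
$$

The right side is arbitrarily small for suitable $n$. So $(u_i)$ is a Cauchy sequence, and its limit lies in the closed set $A^{-1}0$. □

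**Theorem 3.7** (cf. [3, Theorems 3.6 and 3.12]). *Let $X$ be any Banach space, let $A$ be $\alpha$-strongly accretive, and let $p\in A^{-1}0$. If (3.4) holds, then $\sum h_ic_i\|u_i-p\|<\infty$. If moreover $\sum h_ic_i=\infty$, then $u_i\to p$.*

**Proof.** By the strongly accretive form of (2.1), the third term of (3.2) is at least $(1+\alpha\lambda_i)b_i$. Thus (3.3) improves to
$$d_{i+1}-\theta_id_i\ge\alpha c_ib_i,$$
and (3.5) gives $\sum h_ic_ib_i<\infty$. If $\sum h_ic_i=\infty$, the limit in Lemma 3.1 must therefore be $0$. □

**Remark 3.8.** We have $h_i\ge i$ if all $\theta_k\le1$, and $h_i\ge ia_i$ if all $\theta_k\ge1$. So $\sum h_ic_i=\infty$ follows from $\sum ic_i=\infty$ in the first case, and from $\sum ia_ic_i=\infty$ in the second. These are the step size conditions of [3, Theorems 4.5, 4.6, 5.2 and 5.3]. They follow in turn from the conditions $\liminf ic_i>0$ and $\liminf ia_ic_i>0$ of [3, Theorems 3.6 and 3.12].

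## 4. The homogeneous case

When $f_i\equiv0$, we obtain rates from the following observation of [4]. If $g_i$ is nonincreasing with limit $0$ and $\sum h_ic_ig_i<\infty$, then

$$
g_n\sum_{i=1}^nh_ic_i\to0. \tag{4.1}
$$

Indeed, for $n>m$ the left side is at most $g_n\sum_{i\le m}h_ic_i+\sum_{i>m}h_ic_ig_i$. Let $n\to\infty$ and then $m\to\infty$.

**Theorem 4.1** (cf. [3, Theorems 4.5 and 4.6]). *Let $A$ be strongly accretive, $p\in A^{-1}0$ and $f_i\equiv0$. If (3.4) holds and $\sum h_ic_i=\infty$, then*
$$\|u_n-p\|=o\Big(\Big(\sum_{i=1}^nh_ic_i\Big)^{-1}\Big).$$

**Proof.** Here $\varepsilon_i=0$, so $(b_i)$ is nonincreasing by Lemma 3.5. By Theorem 3.7, we may apply (4.1) to $g_i=b_i$. □

## 5. Applications to optimization

Let $X$ be smooth, and let $\psi:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, with at least one minimizer. Saeidi and Kim [13] introduced the operator

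$$
S_\psi(x)=\{v\in X:\ \psi(x)\le\psi(y)+(v,J(x-y))\ \text{ for all }y\in X\}. \tag{5.1}
$$

Its zeros are the minimizers of $\psi$, and $\psi$ is finite on its domain. Adding two instances of the defining inequality shows that it is accretive.

**Theorem 5.1** (cf. [3, Theorems 5.2 and 5.3]). *Let $X$ be smooth and uniformly convex and satisfy Opial's condition. Let $A=S_\psi$, with $\psi$ as above, and let $f_i\equiv0$. If (3.4) holds and $\sum h_ic_i=\infty$, then $(u_i)$ converges weakly to a minimizer of $\psi$, and*
$$\psi(u_n)-\min\psi=o\Big(\Big(\sum_{i=1}^nh_ic_i\Big)^{-1}\Big).$$

**Proof.** Fix a minimizer $p$ and put $g_i=\psi(u_i)-\psi(p)\ge0$ for $i\ge1$. By Lemma 3.5, $b_i\le b_0$. So (5.1), (3.1) and (3.3) give

$$
c_ig_i\le(c_iv_i,J(u_i-p))\le b_i\big(b_{i+1}-(1+\theta_i)b_i+\theta_ib_{i-1}\big)\le b_0(d_{i+1}-\theta_id_i).
$$

By (3.5), $\sum h_ic_ig_i<\infty$, and therefore $\liminf g_i=0$.

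Taking $y=u_i+\lambda_iv_i$ in (5.1) gives $\psi(u_i)\le\psi(u_i+\lambda_iv_i)$. By (3.1) and the convexity of $\psi$, it follows that
$$g_{i+1}-g_i\ge\theta_i(g_i-g_{i-1}),\qquad i\ge2.$$
One strict increase of $(g_i)$ would thus make it increase from then on, contradicting $\liminf g_i=0$. So $(g_i)$ is nonincreasing with limit $0$, and (4.1) gives the rate.

Since $\psi$ is weakly lower semicontinuous, every weak subsequential limit of $(u_i)$ is a minimizer. The last paragraph of the proof of Theorem 3.3 now gives weak convergence. □
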